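# Multihop Rate-Constrained Estimation in Gaussian Noise: A Metric-Entropy Formula for the Bit-Meter Cost, up to Log-Log Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study the estimation of a scalar $\theta\in[-W,W]$ by sensors in $\mathbb R^d$ when every bit is charged for the distance it travels. The noises are independent and Gaussian, with known and possibly different variances. The transmission schedule does not depend on the observations, but relays, quantizers, network coding, interaction and fusion are unrestricted. For identical sensors on a planar lattice strip of width $h$, at a fixed signal-to-noise ratio, the minimax mean square error (MSE) with $B$ bit-meters has order $(\sigma^2/B)(1+(\log B)/h)$. For $N$ sensors with arbitrary positions and variances, in any fixed dimension, we express the least budget for MSE $D$ through covering numbers. The expression is accurate up to a constant factor in $D$ and a factor of order $(\log\log(NW^2/D))^3$ in the budget, and a one-way scheme attains it. Both lower bounds follow from an inequality showing that the costs of moving information add up over all distance scales.

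## I. INTRODUCTION

A sensor network with a limited communication budget must choose between hearing many sensors coarsely and hearing a few precisely. Li and AlRegib [1] posed this choice for sensors of unequal quality under a total bit constraint. They gave a rule for sensor selection and bit allocation that is within a factor 2.2872 of a lower bound for their class of quantizers and linear fusion rules.

Limits that hold for all schemes are now available when the sensors report directly to the fusion center or share a broadcast medium. The work of [2] gives the minimax rate for identical Gaussian sensors, [3] and [4] give lower bounds for interactive protocols, and [5] treats one-bit messages under moment assumptions. In a large network, however, a bit uses the channel again at every hop, so the scarce resource is bits times distance [6]. Intermediate nodes can also combine what they receive. Multihop estimation schemes were designed in [7], [8].

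The known multihop lower bounds are less complete. The work of [9], [10] gives topology-dependent bounds for function computation, and [11] bounds bit-meters by partitioning the plane at a single scale. The closest results to ours are [12]–[14]. The work of [12] shows that distortion accumulates when a sum of Gaussian data is computed one way along a given tree. The work of [13] shows that a streaming algorithm needs logarithmic memory to find the majority of random bits, and [14] extends this to several passes. These results anticipate the logarithm that we find for sensors on a line. They do not cover arbitrary geometry with a free choice of sensors and routes.

Elementary arguments leave open the quantity that [1] set out to determine, namely the number of bits per message. The active sensors must be connected to the fusion center, which costs at least one bit along a shortest connecting tree. Adding the observations along that tree uses words of logarithmic length. We show that both extremes occur, and we locate every network between them up to log-log factors. Our results are:

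(i) the order of the minimax MSE for homogeneous lattice strips of every width, at a fixed signal-to-noise ratio (Theorem 1);

(ii) a formula for the required budget, up to log-log factors, for arbitrary positions and variances, together with a one-way scheme that attains it (Theorems 2 and 3).

Both results assume independent Gaussian noises and a schedule that does not depend on the observations. The main term of the formula is the integral of the covering number of the selected sensors, which can exceed the length of their shortest tree by a logarithmic factor. To our knowledge, this formula and the multiscale inequality behind it (Lemma 2) are new.

Section II gives the model and basic facts. Sections III and IV treat homogeneous and heterogeneous networks. Section V works out examples, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

The fusion center is at the origin of $\mathbb R^d$. Sensor $k$, for $k=1,\dots,N$, is at $x_k\neq0$ and observes
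$$X_k=\theta+n_k,\qquad \theta\in[-W,W],$$
where the $n_k\sim\mathcal N(0,\sigma_k^2)$ are independent. Positions and variances are known. Put $w_k=\sigma_k^{-2}$ and $w(S)=\sum_{k\in S}w_k$. The best linear unbiased estimator (BLUE) based on a set $S$ has MSE $1/w(S)$.

A *protocol* may place relays, which observe nothing, at any points. It consists of a finite list of one-bit transmissions, each with a specified sender and receiver. Each bit is an arbitrary measurable function of the sender's observation and the bits it has already received. The estimate $\hat\theta$ is a function of the bits $V$ received by the fusion center. The *cost* is the sum of the Euclidean lengths of all transmissions.

The whole protocol may depend on a shared random seed that is independent of the data, provided the cost is at most $B$ for every seed. Let $\mathcal M(B)$ be the infimum of $\sup_\theta E(\hat\theta-\theta)^2$ over such protocols. Let $B^*(D)$ be the infimum of the budgets with which worst-case MSE at most $D$ is attained. If the radio range is one unit, the total number of transmitted bits is at least the cost, so our lower bounds also apply to that total.

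Constants $c,C>0$ depend only on $d$ unless stated otherwise, and may change between occurrences. Logarithms have base 2, but entropy and information are in nats. A *dyadic cube* is a set $Q=r(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and side $r=r(Q)$ an integer power of two. Its concentric enlargement by a factor $a$ is $aQ$. For a region $G$, let $X_G$ denote the observations in $G$, and $M_G$ the bits with exactly one endpoint in $G$.

For the rest of this section, fix the seed.

*Rectangle property* [15]. Partition the nodes, and let $\Pi$ be the bits sent between different parts. By induction on time, every bit sent by a node is a function of $\Pi$ and the observations in that node's part. The event $\{\Pi=\pi\}$ is an intersection of one condition on each part. Hence, for fixed $\theta$, the observations of different parts are independent given $\Pi$. In particular, every bit with an endpoint outside $G$ is a function of $(M_G,X_{G^c})$, and $X_G$ is independent of $X_{G^c}$ given $M_G$.

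*Active sensors.* Let $A_0$ be the set of sensors connected to the fusion center in the undirected graph of transmissions. The other sensors do not affect $V$. Active sensors lie within distance $B$ of the origin, on a closed walk of length at most $2B$. Therefore
$$\#\{Q:\ r(Q)=r,\ Q\text{ meets }A_0\}\le C(1+B/r).\tag{1}$$

*Fisher information.* For fixed $\theta$ and a set $A$ of sensors, put
$$\xi_A=\sum_{k\in A}w_k(X_k-\theta),\qquad \|A\|=\big(E\,[E(\xi_A\mid V)^2]\big)^{1/2}.$$
Then $\xi_A\sim\mathcal N(0,w(A))$ and $\|A\|^2\le w(A)$. Also, $\|\cdot\|$ is subadditive over disjoint sets. The Fisher information of $V$ is $F(\theta)=\|A_0\|^2$.

**Lemma 1.** *If $\theta$ is uniform on $[-W,W]$, then*
$$P(|\hat\theta-\theta|\le\epsilon)\le\epsilon\Big(\frac1W+2\max_{|\theta|\le W}\sqrt{F(\theta)}\Big).$$

*Proof:* Let $p_v(\theta)=P_\theta(V=v)$. The probability in question is at most $(\epsilon/W)\sum_v\max p_v$. Over $[-W,W]$ we have $\max p_v\le\frac1{2W}\int p_v+\int|p_v'|$. Finally, $\sum_v|p_v'|\le\sqrt F$ by the Cauchy–Schwarz inequality. ∎

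## III. DISTRIBUTED ESTIMATION IN HOMOGENEOUS SENSOR NETWORKS

Let $d=2$, and place a sensor of variance $\sigma^2$ at every integer point $(i,j)$ with $i\ge1$ and $0\le j<h$. The supply of sensors is unlimited. The case $h=1$ is a line, and $h=\infty$ is a planar field.

For an integer $K\ge1$, consider the following scheme.

1) Let $a$ be the largest power of two not exceeding $\min(h,\sqrt K)$. Activate $\lfloor K/a^2\rfloor$ consecutive $a\times a$ blocks next to the origin. They contain between $K/2$ and $K$ sensors.

2) In each block, count the events $\{X_k>0\}$ by repeatedly merging four adjacent subsquares. A subsquare of side $2^j$ sends its count with $2j+1$ bits.

3) Pass a running total from block to block, and then to the origin.

4) Clip the observed frequency to the range of $\theta\mapsto P_\theta(X_k>0)$ on $[-W,W]$, and invert this function.

**Theorem 1.** *For all $1\le h\le\infty$ and $B\ge2$,*
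$$c\,\frac{\sigma^2}{B}\Big(1+\frac{\log B}{h}\Big)\le\mathcal M(B)\le C\,\frac{\sigma^2}{B}\Big(1+\frac{\log B}{h}\Big),$$
*where $c,C$ depend only on $W/\sigma$.*

*Proof:* The lower bound needs a definition and two lemmas. They hold for arbitrary positions and variances in $\mathbb R^d$, with the seed and $\theta$ fixed.

**Definition 1.** The *exported information* of a dyadic cube $Q$ is $J_Q=I(X_Q;M_{3Q})$.

Information that leaves $3Q$ has travelled a distance $r(Q)$ from $Q$. A cut argument therefore bounds $\sum r(Q)J_Q$ over cubes of one size. The next lemma gives the same bound for all sizes together.

**Lemma 2.** *For any independent observations and any deterministic protocol of cost at most $B$,*
$$\sum_Q r(Q)\,J_Q\le CB,\tag{2}$$
*where the sum is over all dyadic cubes.*

*Proof:* Put an independent Poisson process of rate $1/r$ on each coordinate axis, and draw the perpendicular hyperplane through each of its points. Call the result $\Gamma$, a random grid of scale $r$. Let $\Pi$ be the bits whose endpoints lie in different cells of $\Gamma$. Entropies and informations below are computed for fixed grids, and $\mathbb E$ averages over the grids.

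A transmission of length $s$ is cut with probability at most $\sqrt d\,s/r$. Thus $\eta(r)=r\,\mathbb EH(\Pi)$ satisfies
$$0\le\eta(r)\le\sqrt d\,B.\tag{3}$$
Let $\Gamma'$ be an independent grid of scale $r$, with cut bits $\Pi'$. The union of the two grids is a random grid of scale $r/2$, and its cut bits are $(\Pi,\Pi')$. Hence
$$r\,\mathbb E\,I(\Pi;\Pi')=2\eta(r)-2\eta(r/2).\tag{4}$$

Call a dyadic cube $Q$ of side $r$ *good* if the following hold on every axis, after translating $Q$ to $[0,r)^d$:

- $\Gamma$ has no point in $[-r/2,3r/2]$;
- $\Gamma$ has a point in each of $(-r,-r/2)$ and $(3r/2,2r)$;
- $\Gamma'$ has a point in each of $(-r/2,0)$ and $(r,3r/2)$.

Each cube is good with probability $p=[e^{-2}(1-e^{-1/2})^4]^d$.

Let $G$ be the union of the $\Gamma'$-cells that meet good cubes. None of these cells is cut by $\Gamma$. So each bit of $\Pi$ either belongs to $\Pi'$ or is sent inside a $\Gamma'$-cell outside $G$. It follows that $\Pi$ is a function of $(\Pi',X_{G^c})$. By the rectangle property, $X_G\to\Pi'\to\Pi$ is a Markov chain. Data processing and the independence of the observations give
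$$I(\Pi;\Pi')\ge I(X_G;\Pi)\ge\sum_{Q\text{ good}}I(X_Q;\Pi).$$

A good cube $Q$ lies in a single $\Gamma$-cell $O\subset3Q$. The bits $M_{3Q}$ are functions of $(\Pi,X_{O^c})$, and $X_Q$ is independent of $X_{O^c}$ given $\Pi$. Therefore
$$I(X_Q;\Pi)=I(X_Q;\Pi,X_{O^c})\ge J_Q.$$
Averaging over the grids and using (4), we obtain
$$p\sum_{r(Q)=r}rJ_Q\le2\eta(r)-2\eta(r/2).$$
The right side telescopes over dyadic $r$, and (3) gives (2). ∎

**Lemma 3.** *Let $Q_1,\dots,Q_n$ be dyadic cubes whose triples are pairwise disjoint and do not contain the origin. Let $A_i$ be a set of sensors in $Q_i$. Then*
$$\Big\|\bigcup_iA_i\Big\|^2\le2\sum_iJ_{Q_i}\,w(A_i).$$

*Proof:* We adapt the Fisher information bounds of [4], [16]. By the rectangle property,
$$s_i:=E(\xi_{A_i}\mid M_{3Q_i})=E(\xi_{A_i}\mid M_{3Q_i},X_{(3Q_i)^c}).$$
The variable $V$ is a function of $(M_{3Q_i},X_{(3Q_i)^c})$, and so are $s_j$ and $\xi_{A_j}$ for $j\ne i$. Hence $E(\xi_{A_i}\mid V)=E(s_i\mid V)$, and
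$$E[s_is_j]=E[\xi_{A_i}s_j]=E[\xi_{A_i}\xi_{A_j}]=0\qquad(i\neq j).$$
Thus $\|\bigcup_iA_i\|^2\le\sum_iEs_i^2$.

A distribution with mean $\mu$ has relative entropy at least $\mu^2/(2w)$ with respect to $\mathcal N(0,w)$. Applying this to the conditional laws of $\xi_{A_i}$ gives
$$Es_i^2\le2w(A_i)\,I(\xi_{A_i};M_{3Q_i})\le2w(A_i)J_{Q_i}.\qquad∎$$

We now prove the lower bound of Theorem 1. By (1) with $r=1$, we have $\sigma^2F\le CB$.

Next let $h<\infty$, and fix a dyadic $r\ge1$. A square of side $r$ holds at most $hr$ sensors. Nine dyadic squares of this side have the origin in their triple. The others fall into nine classes, according to their coordinates modulo 3, and each class has disjoint triples. Lemma 3 and subadditivity give
$$\sigma^2F\le Chr\Big(1+\sum_{r(Q)=r}J_Q\Big).$$
Sum over dyadic $r\in[1,B]$ and apply Lemma 2. This gives $\sigma^2F\log B\le ChB$. So, for every seed and every $\theta$,
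$$F(\theta)\le\frac{CB}{\sigma^2}\min\Big(1,\frac h{\log B}\Big).\tag{5}$$
If the worst-case MSE is $D$, then $|\hat\theta-\theta|\le\sqrt{2D}$ with probability at least $1/2$. By Lemma 1, $D\ge c\min(W^2,1/\bar F)$, where $\bar F$ is the right side of (5). This proves the lower bound.

For the upper bound, step 2) costs at most $CK\sum_j4^{-j}(2j+1)2^j\le CK$. Step 3) costs at most $C(K/a)\log(K+1)$. The total is at most $CK(1+(\log K)/h)$. The inverse in step 4) is $C\sigma$-Lipschitz, so the MSE is at most $C\sigma^2/K$. Take $K=\lfloor cB/(1+(\log B)/h)\rfloor$. If this is zero, output $0$. ∎

The scheme can be routed along lattice edges. Theorem 1 therefore also holds when $B$ counts the bits sent over nearest-neighbor links.

## IV. DISTRIBUTED ESTIMATION IN HETEROGENEOUS SENSOR NETWORKS

We now allow arbitrary positions and variances.

**Definition 2.** For a nonempty set $S$ of sensors, let $R(S)=\max_{k\in S}|x_k|$. The *covering length* of $S$ is
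$$\Lambda(S)=\sum_{Q\text{ meets }S,\ r(Q)\le R(S)}r(Q),$$
where the sum is over dyadic cubes. We set $\Lambda(\emptyset)=0$.

The function $\Lambda$ is increasing in $S$, and $\Lambda(S)\ge R(S)$. Up to constant factors it equals
$$\int_0^{R(S)}\mathcal C(S,r)\,dr,$$
where $\mathcal C(S,r)$ is the least number of balls of radius $r$ that cover $S$. Define
$$\boxed{\,T(D)=\max_{b\ge0:\ 4^bD\le W^2}\ \ \min_{S:\ w(S)\ge4^{-b}/D}\big\{\Lambda(S)+bR(S)\big\}\,}\tag{6}$$
where $b$ is an integer. An empty minimum is $\infty$, and an empty maximum is $0$.

The term $b=0$ is a selection rule: among the sets whose BLUE meets the target, take the one of least covering length. The terms $b\ge1$ account for delivering the more significant digits of $\theta$.

For $D\le W^2$, put
$$m=4+\log(NW^2/D),\qquad \ell=\log m.$$

Our scheme is built from a procedure $\mathrm{Agg}(S,v,\lambda)$, defined for $0<v\le w(S)$ and $\lambda\ge1$. It combines the probabilistic quantizer used in [1] with modulo reduction, a standard way to exploit side information at a receiver (see [17]). Put
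$$L=2\lceil\log N\rceil+2,\qquad\Delta=4^d,\qquad g=2\Delta^2L,\qquad q=\big\lceil\log\big(8\lambda\sqrt{3Lg}\big)\big\rceil.$$

1) *Build a tree.* Let $r_0$ be the largest power of two not exceeding $R(S)$. Arrange by inclusion the dyadic cubes that meet $S$ and have sides from $r_0$ down to $r_02^{-\lceil\log N\rceil}$. Attach the largest ones to the fusion center. Under each smallest cube, put a balanced binary tree whose leaves are its sensors in $S$. Locate every non-root vertex at a sensor below it. The depth is at most $L$, and a vertex has at most $\Delta$ children. The binary trees have at most $2N$ edges in all, each of length at most $\sqrt d\,R(S)/N$. So the total length is at most $C\Lambda(S)$.

2) *Prune it.* Scale the weights by a common factor so that $w(S)=v$. Let $w_u$ be the surviving leaf weight below a vertex $u$. Working upward, delete each child, with its subtree, whose weight is less than $1/(2\Delta L)$ times that of the heaviest child of the same parent. Each depth loses at most $v/(2L)$, so at least $v/2$ survives. Every surviving child $u$ of a parent $p$ satisfies $w_p\le g\,w_u$.

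3) *Average and round.* Let $\delta_u$ be the largest power of two not exceeding $(Lw_u)^{-1/2}$. At a leaf, $Z_u$ is the observation. At any other vertex $p$, put $Z_p=\sum_uw_uY_u/w_p$, where the sum is over its children. Here $Y_u$ is the unbiased random rounding of $Z_u$ to an adjacent multiple of $\delta_u$.

4) *Send residues.* Put $P_u=2^q\delta_u$. Vertex $u$ sends only $Y_u\bmod P_u$, which takes $q$ bits. Since $P_p$ divides $P_u$, the parent knows all its children's values modulo $P_p$. It picks one child $u_1$ and decodes each difference $Y_u-Y_{u_1}$ as its representative in $[-P_p/2,P_p/2)$. It then evaluates
$$Z_p=Y_{u_1}+\sum_u\frac{w_u}{w_p}(Y_u-Y_{u_1})\pmod{P_p}.$$

**Theorem 2.** *For every network and every $0<D\le W^2$,*
$$B^*(CD)\le C\,\ell\,T(D).$$
*The protocol uses no feedback. The bound also holds for any independent noises with $Ee^{sn_k}\le e^{s^2\sigma_k^2/2}$ for all real $s$.*

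*Proof:* We start with two lemmas. A variable has *proxy* $\tau$ if its moment generating function is at most $e^{s^2\tau/2}$.

**Lemma 4.** *If $\beta\ge R(S)$, then $S$ can be partitioned into at most $1+\Lambda(S)/\beta$ sets, each of covering length at most $5\beta$.*

*Proof:* Order $S$ so that the sensors in each dyadic cube are consecutive. Charge the side of each cube counted in $\Lambda(S)$ to its first sensor. No sensor is charged more than $2R(S)\le2\beta$. Cut the order into segments, closing a segment as soon as its charge reaches $\beta$. There are at most $1+\Lambda(S)/\beta$ segments, each with charge at most $3\beta$. A counted cube that meets a segment but is not charged to it contains the segment's first sensor. Such cubes add at most $2\beta$. ∎

**Lemma 5.** *The procedure $\mathrm{Agg}(S,v,\lambda)$ costs at most $Cq\Lambda(S)$. The root value $Z$ defined in step 3) is such that $Z-\theta$ has proxy $4/v$, and the root modulus satisfies $P\ge\lambda/\sqrt v$. The fusion center obtains $Z\bmod P$, except with probability at most $2NLe^{-\lambda^2/2}$.*

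*Proof:* Let $e_u=Y_u-Z_u$. Given the data and all earlier roundings, $e_u$ has mean zero and $|e_u|\le\delta_u$. Also,
$$w_p(Z_p-\theta)=\sum_kw_kn_k+\sum_uw_ue_u,$$
where $k$ ranges over the leaves of the subtree at $p$, and $u$ over the proper descendants of $p$.

The scaled weights satisfy $w_k\le\sigma_k^{-2}$, so the first sum has proxy $w_p$. By Hoeffding's lemma and successive conditioning, the second sum adds at most $\sum_uw_u^2\delta_u^2\le\sum_uw_u/L\le w_p$. Hence $Z_p-\theta$ has proxy $2/w_p$, and $Y_p-\theta$ has proxy $3/w_p$. At the root, $v/2\le w_p\le v$, which gives the claims about $Z$ and $P$.

For a child $u$ of $p$,
$$\frac{P_p}4\ge\frac{2^q}{8\sqrt{Lg\,w_u}}\ge\lambda\sqrt{3/w_u}.$$
So $|Y_u-\theta|<P_p/4$, except with probability at most $2e^{-\lambda^2/2}$. There are at most $NL$ children. If all of them satisfy this inequality, every difference is decoded correctly. Rounding at $u$ commutes with shifts by $P_u$, so by induction every residue is correct. Each edge carries $q$ bits, which gives the cost. ∎

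We now prove Theorem 2. Assume that $T=T(D)$ is finite. Use the indices $b\in\{0,1,2,4,8,\dots\}$ with $4^bD\le W^2$. There are at most $2+\ell$ of them.

For $b=0$, let $S_0$ be a minimizer in (6). For $b\ge1$, apply Lemma 4 with $\beta=T/b$ to a minimizer, and let $S_b$ be the heaviest of the at most $1+b$ pieces. In all cases
$$w(S_b)\ge v_b:=16^{-b}/D,\qquad\Lambda(S_b)\le5T/\max(b,1).$$
Run $\mathrm{Agg}(S_b,v_b,20m4^b)$ for each index. Its word length is at most $C(b+\ell)$, so the total cost is at most
$$CT\sum_b\frac{b+\ell}{\max(b,1)}\le C\ell T.$$

Let $Z^{(b)}$ and $P^{(b)}$ be the root value and modulus of run $b$. Then $P^{(b)}\ge20m\,16^b\sqrt D$. By Lemma 5, all runs decode correctly and satisfy $|Z^{(b)}-\theta|\le m4^b\sqrt D$, except with probability at most
$$(2+\ell)\big(2NLe^{-200m^2}+2e^{-m^2/8}\big)\le C2^{-m}\le CD/W^2.$$

Suppose this exceptional event does not occur. The index after $b$ is $b'=\max(1,2b)\le2b+1$. If $b$ is the last index used, put $Z^{(b')}=0$ and note that $W<2^{b'}\sqrt D$. For every index used,
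$$|Z^{(b)}-Z^{(b')}|\le8m\,16^b\sqrt D<P^{(b)}/2.$$
So the fusion center recovers the values $Z^{(b)}$ in decreasing order of $b$, each as the representative nearest to the preceding one. It outputs $Z^{(0)}$, clipped to $[-W,W]$. The MSE is at most $4D+4W^2\cdot CD/W^2\le CD$. ∎

It remains to ask whether other routes, network coding or many rounds of feedback can do much better. They cannot.

**Theorem 3.** *Let $\ell_0=\log(4+\log N)$. For every network and every $D>0$,*
$$B^*(D)\ge\frac{T(CD)}{C\,\ell_0^2}.$$

*Proof:* The main part is the following lemma.

**Lemma 6.** *For every deterministic protocol of cost at most $B$ and every $\theta$, there is a set $S$ of active sensors with*
$$\Lambda(S)\le C\ell_0^2B\qquad\text{and}\qquad F(\theta)\le C\,w(S).$$

*Proof:* We may assume $B>0$. Let $\mathcal R$ be the set of powers of two in $[B/N,B]$, so that $|\mathcal R|\le1+\log N$. Choose a power of two $K$ with $8\le K\le C\ell_0$ and
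$$|\mathcal R|\,(2K+1)^d\,2^{1-K/2}\le1/2.\tag{7}$$
Write $U(x,a)=x+[-a,a]^d$. Call an active sensor $k$ *$t$-blocked* if there is $r_k\in\mathcal R$ such that:

- $U(x_k,Kr_k)$ does not contain the origin;
- every dyadic cube $Q$ of side $r_k$ that meets $U(x_k,Kr_k)$ has $J_Q\le t$.

*Step 1: Blocked sensors contribute little.* We claim that every set $A$ of $t$-blocked sensors satisfies
$$\|A\|^2\le Ct\,w(A).\tag{8}$$
The scales $r_k$ may differ, so we must first find cubes with disjoint triples. We use region growing, as in [18]. Let $\mu(G)$ be the weight of the sensors of $A$ in $G$. Call $k\in A$ *light* if
$$\mu(U(x_k,r_k))<2^{1-K/2}\mu(U(x_k,Kr_k)).$$
For a light $k$, the dyadic cube $Q\ni x_k$ of side $r_k$ has $\mu(Q)\le2^{1-K/2}\mu((2K+1)Q)$. At each scale, a point lies in $(2K+1)^d$ of these enlarged cubes. By (7), the light sensors have total weight at most $w(A)/2$.

If $k$ is not light, then $\mu(U(x_k,\cdot))$ cannot more than double at each of the $K/2-1$ steps through the radii $r_k,3r_k,\dots,(K-1)r_k$. So some $a_k\in[r_k,(K-3)r_k]$ satisfies
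$$\mu(U(x_k,a_k+2r_k))\le2\mu(U(x_k,a_k)).$$
Call these the outer and inner cubes of $k$.

We use the Besicovitch covering theorem [19, Ch. I] in the following form. Given finitely many points, each the center of a closed axis-parallel cube, the points can be covered by at most $C$ subfamilies, each consisting of pairwise disjoint cubes. Apply it to the outer cubes. One disjoint subfamily has $\mu$-measure at least $c\,w(A)$, and its inner cubes have at least half of that.

For each $k$ in this subfamily, take the dyadic cubes of side $r_k$ that meet its inner cube. Their triples lie in the outer cube and so avoid the origin. Each has $J_Q\le t$. Divide them into $3^d$ classes by their coordinates modulo 3, and keep the class of largest measure.

The cubes kept, over all $k$, have pairwise disjoint triples. They contain a set $A'\subset A$ with $w(A')\ge c\,w(A)$, and Lemma 3 gives $\|A'\|^2\le2t\,w(A)$. Repeat the argument on $A\setminus A'$, and continue until no sensor remains. Then
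$$\|A\|\le\sum_{j\ge0}\sqrt{2t(1-c)^jw(A)},$$
which proves (8).

*Step 2: Unblocked sensors have small covering length.* Let $n=\lceil\ell_0\rceil$ and $t_i=2^{-i}$. For $0\le i<n$, let $S_i$ be the set of active sensors that are not $t_i$-blocked. Put $S_n=A_0$. These sets increase with $i$. Let $\nu_i(r)$ be the number of dyadic cubes of side $r$ with $J_Q>t_i$.

Fix $i<n$ and $r\in\mathcal R$. For each $k\in S_i$, the cube $U(x_k,Kr)$ contains the origin or meets one of these $\nu_i(r)$ cubes. So $S_i$ meets at most $C(1+\nu_i(r))$ dyadic cubes of side $Kr$. Sides below $KB/N$ contribute at most $2KB$ to $\Lambda(S_i)$, and sides above $B$ are not counted. Hence
$$\Lambda(S_i)\le CK\Big(B+\sum_{r\in\mathcal R}r\,\nu_i(r)\Big).$$
For $i=n$, (1) gives
$$\Lambda(S_n)\le\sum_{\text{dyadic }r\le B}r\min(N,CB/r)\le CB(4+\log N)\le CB/t_n.$$
Since $\sum_it_i\mathbf 1\{J_Q>t_i\}\le2J_Q$, Lemma 2 yields
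$$\sum_{i=0}^nt_i\,\Lambda(S_i)\le CKB.\tag{9}$$

*Step 3: Extracting one set.* Put $\beta=(n+1)KB\le C\ell_0^2B$. Let $S$ have the largest weight among sets of active sensors with $\Lambda(S)\le5\beta$. By Lemma 4,
$$w(S_i)\le\big(1+\Lambda(S_i)/\beta\big)\,w(S).$$
For $i\ge1$, the sensors of $S_i\setminus S_{i-1}$ are $t_{i-1}$-blocked. Apply (8) to these sets, and use $\|S_0\|^2\le w(S_0)$. We obtain
$$\sqrt{F(\theta)}\le C\sum_{i=0}^n\sqrt{t_i\,w(S_i)}\le C\sqrt{w(S)}\,\sum_{i=0}^n\Big(\sqrt{t_i}+\sqrt{t_i\Lambda(S_i)/\beta}\Big).$$
The terms $\sqrt{t_i}$ form a geometric series. By the Cauchy–Schwarz inequality and (9), the other terms sum to at most $\sqrt{(n+1)CKB/\beta}\le C$. ∎

We now prove Theorem 3. Take a protocol with budget $B>0$ and worst-case MSE at most $D$. Let $\theta$ be uniform on $[-W,W]$, and fix a seed whose average MSE is at most $D$. Then
$$P\big(|\hat\theta-\theta|\le\sqrt{2D}\big)\ge1/2.$$

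Let $b\ge1$ satisfy $4^bD\le W^2/32$. Count the transmissions with exactly one endpoint in the ball of radius $\rho$ about the origin. The integral of this count over $\rho$ is at most $B$. So the count is at most $b$ for some $\rho\le B/b$.

For each possible value of the inbound bits, form a protocol on the nodes inside this ball by fixing the inbound bits to that value and deleting the outbound ones. There are at most $2^b$ such protocols, each of cost at most $B$. On every input, one of them outputs the original estimate. A union bound and Lemma 1 show that one of these protocols, at some $\theta$, satisfies
$$\frac12\le2^b\sqrt{2D}\Big(\frac1W+2\sqrt{F(\theta)}\Big).$$
Since $2^b\sqrt{2D}/W\le1/4$, it follows that $F(\theta)\ge4^{-b}/(128D)$. Lemma 6 now gives a set $S$ with
$$w(S)\ge\frac{4^{-b}}{CD},\qquad\Lambda(S)\le C\ell_0^2B,\qquad bR(S)\le B.$$
For $b=0$ and $D\le W^2/32$, the same conclusion follows from the original protocol. Taking $C\ge32$, we have bounded every term of the maximum that defines $T(CD)$ by $C\ell_0^2B$. ∎

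Since $\ell_0\le\ell$, Theorems 2 and 3 determine the required budget within a factor $O(\ell^3)$, allowing a constant factor in the MSE. In the same sense, unlimited interaction saves at most a factor $O(\ell^3)$ over one-way aggregation.

## V. EXAMPLES

The following examples are analytical consequences of the theorems.

### A. Homogeneous Sensor Networks

Fix $W/\sigma$, and let $D=\sigma^2/K$ with $K\le N$ large. Suppose that the sensors are at least one unit apart and that the fusion center is within a bounded distance of one of them. Suppose also that every ball of radius $r$ centered at a sensor holds $\Theta(r^s)$ sensors, for $r$ between 1 and the network diameter.

Any $K$ sensors then have $R(S)=\Omega(K^{1/s})$ and meet $\Omega(K/r^s)$ cubes of side $r\ge1$. The $K$ sensors nearest the origin attain both bounds for $r\le R(S)$. The terms $b\ge1$ in (6) have no larger order. Thus $T(D)$ has the order of $\sum Kr^{1-s}$ over dyadic $r\in[1,K^{1/s}]$.

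| Dimension of the deployment | Order of $T(D)$ |
|---|---|
| $s>1$ | $K$ |
| $s=1$ | $K\log K$ |
| $0<s<1$ | $K^{1/s}$ |

In dimension one, all scales contribute equally, so a cut argument at a single scale misses the logarithm.

### B. Sensor Selection

Suppose the fusion center can use either a row of sensors at unit spacing or a planar lattice at spacing 4. All variances are equal, and $W/\sigma$ is fixed. For any large number of sensors, the row has the shorter connecting tree.

By Theorem 1, reaching MSE $\sigma^2/K$ costs $\Theta(K\log K)$ using the row and $\Theta(K)$ using the lattice. Choosing between them by tree length therefore loses an unbounded factor, whatever quantizers are used afterwards. Covering length ranks the two correctly.

### C. A Distant Accurate Sensor

For a single sensor at distance $R$ and $\sigma^2\le D\le W^2$, (6) gives $T(D)=\Theta\big(R(1+\log(W^2/D))\big)$. Here the largest $b$ dominates, because every significant digit must travel the full distance.

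## VI. CONCLUSIONS

For scalar estimation in independent Gaussian noise, with a schedule that does not depend on the observations, we determined the bit-meter cost of every network in fixed dimension. The characterization holds up to log-log factors in the budget and a constant factor in the MSE. Its main term is the covering length of the selected sensors, and one-way aggregation of residues attains it. For lattice strips at a fixed signal-to-noise ratio, the bounds match up to constants.

The constants were not optimized. We do not know which of the log-log factors are necessary, and we have not treated schedules that depend on the data.
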